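\documentclass[11pt, reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsthm, amsfonts, amsmath, amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{corollary*}{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sharp mixing of Randomized Systematic Scan on the Mean-field Ising Model for every scan length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One step of the randomized systematic scan updates $k$ distinct vertices of the complete graph $K_n$, chosen and ordered uniformly at random. We find the asymptotic mixing time of this dynamics for the Ising model for all $1\le k\le n$. For $\beta<1$ there is cutoff at $\log n/(2\log(1/\lambda))$, where $\lambda=(1-(1-\beta)e^{\beta k/n})/\beta$, with window $n/k$ and an explicit Gaussian profile. Cutoff was known for $k=o(n^{1/3})$ by work of Jeon, and our formula disproves the location conjectured there for $k=n$. For $\beta=1$ the distance to equilibrium converges to a continuous profile on the time scale $\sqrt n/(e^{k/n}-1)$. For $\beta>1$ the restricted dynamics has cutoff at an explicit time.
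\end{abstract}

\maketitle

{\footnotesize
\noindent {\em 2020 Mathematics Subject Classification.} Primary: 60J10; Secondary: 60F05, 82C20.

\noindent {\em Keywords and phrases.} Mixing time, Curie--Weiss model, systematic scan, cutoff, limit profile.
}

\section{Introduction}

The speed of a Gibbs sampler depends on the order in which it visits the vertices. For the mean-field Ising model the speed is known precisely when the vertices are drawn independently (\cite{LLP10}, \cite{DLP09a}, \cite{DLP09b}, \cite{KP25}). Jeon \cite{Jeo23} introduced a family of dynamics which interpolates between this rule and full sweeps in a fresh random order, and analyzed its members with short scans. Here we treat the whole family, in all three temperature regimes.

Fix $\beta>0$, and let $V=\{1,\dots,n\}$ and $\Omega=\{-1,1\}^V$. The magnetization and the Gibbs measure are
\[
S(\sigma):=\frac1n\sum_{v\in V}\sigma(v),\qquad \mu(\sigma)\propto \exp\Big(\frac{\beta n}{2}S(\sigma)^2\Big).
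\]
Put $h(s):=\tanh\beta s$. An \emph{update} at $v$ replaces $\sigma(v)$ by a random spin of mean $h(S(\sigma)-\sigma(v)/n)$, and it preserves $\mu$. In one step of the \emph{randomized systematic scan} $(X_t)$ we draw a uniformly random sequence of $k$ distinct vertices and update them in that order. Thus $k=1$ is the Glauber dynamics, and $k=n$ is the scan which is reshuffled before every sweep.

With $\|\cdot\|$ the total variation distance and $\cL_\sigma$ the law given $X_0=\sigma$, set
\[
d_n(t):=\max_{\sigma}\|\cL_\sigma(X_t)-\mu\|,\qquad t_{\rm mix}(\epsilon):=\min\{t:d_n(t)\le\epsilon\}.
\]
Non-integer times are rounded down. There is \emph{cutoff} at $t_n$ with window $w_n=o(t_n)$ if
\[
\lim_{\gamma\to\infty}\liminf_{n\to\infty}d_n(t_n-\gamma w_n)=1,\qquad
\lim_{\gamma\to\infty}\limsup_{n\to\infty}d_n(t_n+\gamma w_n)=0 .
\]

The main theorem of \cite{Jeo23} gives cutoff at $n\log n/(2k(1-\beta))$ with window $n/k$ when $\beta<1$ and $k=o(n^{1/3})$. It is conjectured there that cutoff persists for longer scans, and that the same formula gives the leading term at $k=n$. So one asks: \emph{is there cutoff for every $k$, and where does it occur?}

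The answer involves the following quantities. Let $k=k(n)\in\{1,\dots,n\}$ be an \emph{arbitrary} sequence. Put $a:=k/n$ and, for $b>0$,
\begin{equation}\label{eq:lambda}
\theta_b:=\frac{e^{ab}-1}{b},\qquad \lambda_b:=1-(1-b)\theta_b=\frac{1-(1-b)e^{ab}}{b}.
\end{equation}
For $s\in[-1,1]$ define
\begin{equation}\label{eq:ode}
F(s):=m_s(a),\qquad\text{where}\quad m_s'(u)=h(m_s(u))-s,\quad m_s(0)=s .
\end{equation}
We write $F^t$ for the $t$-th iterate of $F$, and $\Phi$ for the standard normal distribution function.

\begin{theorem}\label{thm:main1}
Let $\beta<1$. The limit $\Psi=\Psi(\beta,a):=\lim_{t\to\infty}\lambda_\beta^{-t}F^t(1)$ exists and lies between two positive constants depending only on $\beta$. For every sequence $1\le k\le n$,
\[
\lim_{n\to\infty}\ \sup_{t\in\mathbb Z_{\ge0}}\Big|d_n(t)-\Big[2\Phi\Big(\tfrac12\Psi\sqrt{(1-\beta)n}\;\lambda_\beta^{\,t}\Big)-1\Big]\Big|=0 .
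\]
In particular there is cutoff at $t_n=\dfrac{\log n}{2\log(1/\lambda_\beta)}$ with window $n/k$.
\end{theorem}

\begin{corollary*}
Let $\beta<1$. The difference $n\log n/(2k(1-\beta))-t_n$ lies between two positive multiples of $\log n$, uniformly in $k$. Hence $n\log n/(2k(1-\beta))$ is a cutoff location with window $n/k$ if and only if $k=O(n/\log n)$, and it is asymptotic to the mixing time if and only if $k=o(n)$. The number $kt_n$ of single-site updates is strictly decreasing in $k$.
\end{corollary*}

So the conjectured cutoff does occur at $k=n$, but the conjectured constant is too large for every $\beta\in(0,1)$. For $\beta=1/2$ the mixing time is about $0.478\log n$ sweeps, while the conjecture predicts $\log n$.

At $\beta=1$, the order $n^{3/2}/k$ was obtained in \cite{Jeo23} for $k=o(n^{1/4})$. We remove the restriction and find the limit of the distance. Consider the diffusion
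\begin{equation}\label{eq:sde}
dZ_\tau=-\tfrac13Z_\tau^3\,d\tau+\sqrt2\,dB_\tau ,
\end{equation}
with kernel $P_\tau$ and invariant law $\nu(dx)\propto e^{-x^4/12}dx$. Let $D(\tau):=\sup_{x\in\mathbb R}\|P_\tau(x,\cdot)-\nu\|$. This is a continuous decreasing bijection from $(0,\infty)$ to $(0,1)$, by Lemma \ref{lem:D}.

\begin{theorem}\label{thm:main2}
Let $\beta=1$. For every sequence $1\le k\le n$ and every $\tau>0$,
\[
\lim_{n\to\infty}d_n\Big(\frac{\tau\sqrt n}{e^{k/n}-1}\Big)=D(\tau).
\]
Consequently $t_{\rm mix}(\epsilon)\sim D^{-1}(\epsilon)\sqrt n/(e^{k/n}-1)$ for each $\epsilon\in(0,1)$, and there is no cutoff.
\end{theorem}

For $\beta>1$ we follow \cite{LLP10} and \cite{Jeo23} and study the \emph{restricted dynamics} on $\{S\ge0\}$. It performs one step of the scan and then reverses all spins if the magnetization is negative. The order $(n/k)\log n$ was obtained in \cite{Jeo23} for $k=o(n^{1/2})$.

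\begin{theorem}\label{thm:main3}
Let $\beta>1$, let $s^*$ be the positive root of $h(s)=s$, and put $b=\beta(1-(s^*)^2)\in(0,1)$. For every sequence $1\le k\le n$, the restricted dynamics has cutoff with window $n/k$ at
\[
t_n=\frac{\log n}{2\log\lambda_\beta}+\frac{\log n}{2\log(1/\lambda_b)} .
\]
\end{theorem}

The restrictions on $k$ in \cite{Jeo23} come from treating the magnetization as frozen during a step, and from comparing draws without replacement to independent draws. We avoid both approximations. First, we follow the magnetization through a step by \eqref{eq:ode}. The term $-s$ is constant there because the spins being erased are always a sample of the configuration at the start of the step. Second, we prove that about $n$ updates make the law of the spin counts smooth on the scale $\sqrt n$, whatever $k$ is. This estimate reduces the problem to the magnetization, and it turns weak limit theorems into statements about total variation.

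Section 2 develops these tools. Theorems \ref{thm:main1}, \ref{thm:main2} and \ref{thm:main3} are proved in Sections 3, 4 and 5. A hitting time estimate needed in Section 5 is proved in the Appendix.

\subsection{Background and previous research}

For $k=1$, Levin, Luczak and Peres \cite{LLP10} proved cutoff for $\beta<1$ and found the order of the mixing time in the other two regimes. Ding, Lubetzky and Peres described the transition near $\beta=1$ in \cite{DLP09a}. In \cite{DLP09b} they proved cutoff for the restricted Glauber dynamics, which is the case $k=1$ of Theorem \ref{thm:main3}. Karageorgiou and Prodromidis \cite{KP25} found the Gaussian profile of the continuous-time Glauber dynamics for $\beta<1$, the counterpart of the case $k=1$ of Theorem \ref{thm:main1}. A diffusion with cubic drift is the classical weak limit of the critical Glauber magnetization; see \cite{CD12}.

The scan in one fixed order is a different chain, whose magnetization is not Markov. It mixes rapidly under Dobrushin conditions \cite{DGJ08}. Blanca and Rafid \cite{BR26} recently proved that it has cutoff for the mean-field Potts model below the metastability threshold. For the Ising model with $\beta<1$ their location is $\log n/(2\rho)$ sweeps, where $\rho>0$ solves $\beta(e^\rho-1)=\rho$. This is about $0.398\log n$ at $\beta=1/2$, so reshuffling changes the constant. Their theorem does not cover the randomized scan, the profile, or $\beta\ge1$.

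Several ideas below come from earlier work. The two-coordinate chain, the initial burn-in and the supermartingale bound on coupling times are from \cite{LLP10}. A discrete version of $\lambda_\beta$ appears in \cite[Proposition 2.1]{Jeo23} as an upper bound for the contraction of Hamming distance. Our function $\psi$ is the classical Koenigs linearization of $F$. Its continuous-time analogue, and the decay of the imbalance between two blocks, are used in \cite{KP25}. Lemma \ref{lem:smooth}(i) adapts the argument of R\"ollin and Ross \cite[Theorem 3.6]{RR15}, who also use such bounds to strengthen weak convergence. The use of Pinsker's inequality in Lemma \ref{lem:smooth}(ii) parallels the last phase of the coupling in \cite{BR26}.

\section{Preliminaries}

Throughout, $n$ is large. The letters $c,C$ and the constants in $O(\cdot)$ are positive and may depend on $\beta$, but never on $n$ or $k$. Since $a\le\theta_b\le e^ba$, the number $|1-\lambda_b|$ is of order $a$ for each fixed $b\ne1$. We put $r:=\lceil 1/a\rceil$, so that $r$ steps contain between $n$ and $2n$ updates. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

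The dynamics commutes with permutations of $V$ and with $\sigma\mapsto-\sigma$. Hence $S_t:=S(X_t)$ and $|S_t|$ are Markov chains. Let $K$ be the kernel of $(S_t)$, and let $\pi$ be the law of $S$ under $\mu$. We need two classical facts \cite[Theorems IV.4.1 and V.9.5]{Ell85}. Under $\mu$, if $\beta>1$ then $|S|\to s^*$ in probability, and if $\beta=1$ then $n^{1/4}S$ converges in law to $\nu$.

Consider one step from $\sigma$, with $S(\sigma)=s$. Let $v_1,\dots,v_k$ be the chosen vertices, $\eta_j=\sigma(v_j)$ their old spins and $\xi_j$ their new spins. The magnetizations of the intermediate states are
\[
M_0=s,\qquad M_j=M_{j-1}+(\xi_j-\eta_j)/n .
\]
The variable $\varepsilon_j:=\xi_j-h(M_{j-1}-\eta_j/n)$ has mean zero given $v_1,\dots,v_k$ and $\xi_1,\dots,\xi_{j-1}$. Let $\cH_j$ be the $\sigma$-field generated by $v_1,\xi_1,\dots,v_j,\xi_j$. We begin with the standard monotone coupling.

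\begin{proposition}\label{prop:monotone}
Copies of the magnetization chain started from $s\ge s'$ can be coupled so that $S_t\ge S_t'$ for all $t$. If $\beta\le1$, then $\E[S_t-S_t']\le s-s'$.
\end{proposition}

\begin{proof}
Start from configurations $\sigma\ge\sigma'$, and use the same vertex and the same uniform variable in each update. The order is preserved because $h$ is increasing. Let $g_j=\E[M_j-M_j']$. We have $\E[\eta_j-\eta_j']=g_0$ and $\E[\xi_j-\xi_j']\le\beta g_{j-1}$, so $g_j\le(1+\beta/n)g_{j-1}-g_0/n$. For $\beta\le1$ induction gives $g_k\le g_0$. Now iterate over the steps.
\end{proof}

Next we record the properties of the map $F$.

\begin{lemma}\label{lem:F}
$F$ is an odd map of $[-1,1]$ into itself, and the following hold.

(i) $c\le F'\le\lambda_\beta$, $F'>1-a$, and $|F''|\le Ca$.

(ii) $F(s)-s=\Theta(s)(h(s)-s)$ for a function $\Theta\ge a$.

(iii) If $h(z)=z$ and $b=h'(z)$, then $F(z)=z$ and $F'(z)=\lambda_b$. Moreover $|m_s(u)-z|\le C|s-z|$ for $0\le u\le1$, and $\Theta(s)=\theta_b+O(a|s-z|)$.
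\end{lemma}

\begin{proof}
Oddness is clear. Since $m_s(u)=(1-u)s+\int_0^uh(m_s)$, we have $|m_s(u)|\le1$ for $u\le1$, and so $c\le h'(m_s)\le\beta$. The derivative $J=\partial_sm_s$ solves $J'=h'(m_s)J-1$ with $J(0)=1$, that is,
\[
J(u)=1-u+\int_0^uh'(m_s)J .
\]
Thus $J$ cannot have a first zero in $[0,1]$. It follows that $J(u)\ge1-u+c\int_0^u(1-w)\,dw$, which gives both lower bounds on $F'=J(a)$. Also $J'\le\beta J-1$, which gives $J(a)\le\lambda_\beta$. The second derivative $J_2=\partial_sJ$ solves $J_2'=h'(m_s)J_2+h''(m_s)J^2$ with $J_2(0)=0$, so $|J_2(a)|\le Ca$.

The function $y=m_s-s$ solves $y'=h(s)-s+g(u)y$, where $g(u)=\int_0^1h'(s+wy(u))\,dw>0$. This gives (ii) with $\Theta(s)=\int_0^a\exp(\int_u^ag)\,du$. In (iii) we have $m_z\equiv z$, so $J'=bJ-1$ at $s=z$ and $F'(z)=\lambda_b$. As $J$ is bounded, $|m_s-z|\le C|s-z|$. Hence $g=b+O(|s-z|)$, which gives the estimate on $\Theta$.
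\end{proof}

We use two facts about sampling without replacement. Let $w_1,\dots,w_k$ be deterministic. If $g:V\to\mathbb R$ has variance $\Var(g)$ under the uniform measure, then
\begin{equation}\label{eq:sampvar}
\Var\Big(\sum_jw_jg(v_j)\Big)=\frac{\Var(g)}{n-1}\Big[n\sum_jw_j^2-\Big(\sum_jw_j\Big)^2\Big].
\end{equation}
Next let $\bar\eta_j$ be the average of $\sigma$ over $V\setminus\{v_1,\dots,v_j\}$, for $j<k$. The variables $\zeta_j:=\eta_j-\bar\eta_{j-1}$ are martingale differences for $(\cH_j)$, and $\bar\eta_j=\bar\eta_{j-1}-\zeta_j/(n-j)$. Therefore
\begin{equation}\label{eq:sampmart}
\sum_jw_j(\eta_j-s)=\sum_jw_j'\zeta_j,\qquad w_j':=w_j-\sum_{i=j+1}^k\frac{w_i}{n-j},\qquad |w_j'|\le2\max_i|w_i| .
\end{equation}

\begin{lemma}[Magnetization estimate]\label{lem:step}
If $S_0=s$, then
\[
S_1=F(s)+N+R,\qquad \|N\|_4\le C\sqrt{a/n},\qquad \|R\|_4\le Ca/n,
\]
where $N$ is a sum of $k$ martingale differences for $(\cH_j)$, each bounded by $C/n$. Let $Q$ be the sum of the conditional variances of the increments of $\sqrt n\,N$. If $h(z)=z$ and $b=h'(z)$, then
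\begin{equation}\label{eq:Q}
\E\big|Q-(1-z^2)\theta_b(1+\lambda_b)\big|\le Ca\big(|s-z|+n^{-1/2}\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $x_j=m_s(j/n)$ and $e_j=M_j-x_j$. Since $x_j-x_{j-1}=(h(x_{j-1})-s)/n+O(n^{-2})$,
\begin{equation}\label{eq:erec}
e_j-e_{j-1}=\frac1n\big[h(M_{j-1})-h(x_{j-1})\big]+\frac1n(\varepsilon_j-\eta_j+s)+O(n^{-2}).
\end{equation}
By \eqref{eq:sampmart} and Azuma's inequality, $\|\sum_{i\le j}(\varepsilon_i-\eta_i+s)\|_8\le C\sqrt k$. Summing \eqref{eq:erec} and applying the discrete Gronwall inequality gives
\begin{equation}\label{eq:e}
\|e_j\|_8\le C\sqrt k/n=C\sqrt{a/n},\qquad 0\le j\le k.
\end{equation}
Now replace the square bracket in \eqref{eq:erec} by $h'(x_{j-1})e_{j-1}+O(e_{j-1}^2)$ and solve the linear recursion. With $w_j:=\prod_{i=j+1}^k(1+h'(x_{i-1})/n)\in[1,e^\beta]$, we get $e_k=N+R$, where
\[
N=\frac1n\sum_jw_j(\varepsilon_j-\eta_j+s)=\frac1n\sum_j(w_j\varepsilon_j-w_j'\zeta_j),\qquad
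|R|\le\frac Cn\sum_je_{j-1}^2+\frac{Ck}{n^2}.
\]
The two norm bounds follow from Azuma's inequality and \eqref{eq:e}.

Put $\omega=|s-z|+n^{-1/2}$. Given $\cH_{j-1}$, the variables $\varepsilon_j$ and $\zeta_j$ are uncorrelated, so
\[
Q=\frac1n\sum_j\Big[w_j^2\big(1-h(M_{j-1})^2+O(1/n)\big)+(w_j')^2(1-\bar\eta_{j-1}^{\,2})\Big].
\]
By \eqref{eq:e} and Lemma \ref{lem:F}(iii), $\E|h(M_{j-1})-z|\le C\omega$. Also $\E|\bar\eta_{j-1}-s|\le(n-j+1)^{-1/2}$, and the sum of these bounds over $j\le k$ is at most $2k/\sqrt n$. So in $L^1$ the variable $Q$ is within $Ca\omega$ of a constant, and hence within $Ca\omega$ of its mean $n\E N^2$. The first formula for $N$ and \eqref{eq:sampvar} give
\[
n\E N^2=\frac1n\sum_jw_j^2\,\E\varepsilon_j^2+(1-s^2)\frac n{n-1}\Big[\frac1n\sum_jw_j^2-\Big(\frac1n\sum_jw_j\Big)^2\Big].
\]
Since $w_j=e^{b(k-j)/n}+O(\omega)$, this equals $(1-z^2)[(e^{2ab}-1)/b-\theta_b^2]+O(a\omega)$. Finally,
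\[
(e^{2ab}-1)/b-\theta_b^2=\theta_b(2+b\theta_b)-\theta_b^2=\theta_b(1+\lambda_b).\qedhere
\]
\end{proof}

Let $N_t$ and $Q_t$ denote these variables for the $t$-th step, and let $\mathcal F_t$ be the history of the first $t$ steps. If $f'$ is bounded and Lipschitz on $[-1,1]$, with constants independent of $n$ and $k$, then Taylor's formula gives
\begin{equation}\label{eq:taylor}
f(S_t)=f(F(S_{t-1}))+f'(F(S_{t-1}))N_t+R_t^f,\qquad \E\big[|R_t^f|\,\big|\,\mathcal F_{t-1}\big]\le Ca/n .
\end{equation}

We turn to the smoothing estimate. For $A\subset V$, let $U(\sigma)=(U_1(\sigma),U_2(\sigma))$ count the plus spins of $\sigma$ in $A$ and in $V\setminus A$. By symmetry $U(X_t)$ is a Markov chain, the \emph{two-coordinate chain}.

\begin{lemma}[Smoothing]\label{lem:smooth}
Fix $\alpha>0$ and let $|A|\ge\alpha n$. The following hold for every $\sigma$.

(i) $\|\cL_\sigma(U(X_r))-\cL_\sigma(U(X_r)+(1,0))\|\le C_\alpha n^{-1/2}$.

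(ii) If $\sigma'$ differs from $\sigma$ only at one vertex of $A$, then $\|\cL_\sigma(U(X_r))-\cL_{\sigma'}(U(X_r))\|\le C_\alpha n^{-1/2}$.

(iii) With probability $1-O(1/n)$, the configuration $X_r$ has at least $cn$ spins of each sign.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_\ell$ be the vertices updated in the first $r$ steps, so $\ell=rk\le2n$. Let $\cJ$ be the set of indices $i$ such that $v_i\in A$ and $v_i$ is not updated again. A given vertex is never updated with probability $(1-a)^r\le e^{-1}$, and two given vertices are both missed with probability at most $(1-a)^{2r}$. So $\E|\cJ|\ge(1-e^{-1})|A|$ and $\Var|\cJ|\le|A|$, whence $\PP(|\cJ|<|A|/2)\le C_\alpha/n$.

For the rest of the proof we condition on a vertex sequence with $|\cJ|\ge|A|/2$. The new spins $\xi\in\{-1,1\}^\ell$ then have the law
\[
q(\xi)=\prod_{j=1}^\ell\frac{e^{\xi_jH_j}}{2\cosh H_j},
\]
where $H_j$ is $\beta/n$ times the sum of the current spins outside $v_j$. Thus $H_j$ is an affine function of $\xi_1,\dots,\xi_{j-1}$ with coefficients in $\{0,\beta/n\}$, and $|H_j|\le\beta$. We need two properties of $q$.

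First, suppose $f(\xi)$ changes by at most $C$ when one coordinate is changed. Then
\begin{equation}\label{eq:varq}
\Var_q(f)\le C'n .
\end{equation}
To see this, fix $\xi_1,\dots,\xi_{i-1}$ and couple the continuations of $\xi_i=1$ and $\xi_i=-1$ optimally, one update at a time. If $m$ coordinates disagree so far, the next one disagrees with probability at most $\beta m/n$. The expected total number of disagreements is therefore at most $(1+\beta/n)^\ell\le e^{2\beta}$. So the Doob martingale of $f$ has bounded increments, which proves \eqref{eq:varq}.

Second, regard $\log q=\sum_j(\xi_jH_j-\log(2\cosh H_j))$ as a function on $[-1,1]^\ell$. Its first partial derivatives are $O(1)$ and its mixed second derivatives are $O(1/n)$. Let $\rho_i(\xi)$ be the value of $q$ with $\xi_i$ set to $1$, divided by its value with $\xi_i$ set to $-1$. Then $\rho_i\le C$, it does not depend on $\xi_i$, and it changes by $O(1/n)$ when another coordinate is changed. Hence \eqref{eq:varq} applies to both
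\[
W:=\sum_{i\in\cJ}\one\{\xi_i=1\}\qquad\text{and}\qquad W^*:=\sum_{i\in\cJ}\rho_i\one\{\xi_i=-1\}.
\]

(i) Write $U=U(X_r)$, which is a function of $\xi$. For $i\in\cJ$, changing $\xi_i$ from $-1$ to $1$ adds $(1,0)$ to $U$. This change of variables shows that, for any function $g$,
\[
\E_q[W^*g(U+(1,0))]=\E_q[Wg(U)].
\]
Taking $g=1$ gives $\E_qW^*=\E_qW\ge\frac12(1-\tanh\beta)|\cJ|$. For $|g|\le1$ we conclude that
\[
\big|\E_qg(U+(1,0))-\E_qg(U)\big|\le\frac{\sqrt{\Var_qW^*}+\sqrt{\Var_qW}}{\E_qW}\le\frac{C_\alpha}{\sqrt n}.
\]

(ii) Let $q'$ and $H_j'$ correspond to $\sigma'$, with the same vertex sequence. For each $\xi$ we have $|H_j-H_j'|\le2\beta/n$. The relative entropy between single spins in fields $H$ and $H'$ is at most $(H-H')^2/2$. By the chain rule, the relative entropy of $q$ with respect to $q'$ is at most $4\beta^2/n$, and Pinsker's inequality gives $\|q-q'\|\le Cn^{-1/2}$. As functions of $\xi$, the two final count vectors are equal if the exceptional vertex is updated, and otherwise they differ by the constant $\pm(1,0)$. The estimate in (i) covers this shift.

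(iii) Take $A=V$. By \eqref{eq:varq} and Chebyshev's inequality, $W\ge cn$ with probability $1-O(1/n)$. This bounds the number of plus spins from below, and minus spins are symmetric.

Averaging over the vertex sequence completes the proof.
\end{proof}

Taking $A=V$, and using the Markov property and the triangle inequality, we get for all $t\ge r$
\begin{equation}\label{eq:smoothS}
\|\cL_s(S_t)-\cL_s(S_t+2/n)\|\le Cn^{-1/2},\qquad \|K^t(s,\cdot)-K^t(s',\cdot)\|\le C\sqrt n\,|s-s'| .
\end{equation}

The last tool says when the configuration has forgotten everything except its magnetization. Let $\Pi$ be a uniform permutation of $V$, independent of the dynamics. Let $t_0$ be the least integer $t\ge1$ with $(1-a)^t\le n^{-1/2}$.

\begin{proposition}\label{prop:reduce}
For every $\beta>0$, every $\sigma$ and every $t$,
\[
\|\cL_\sigma(X_t)-\cL_\sigma(X_t\circ\Pi)\|\le Ce^{-ca(t-t_0)}+C/n .
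\]
Consequently, if $a(t-t_0)\to\infty$, then $d_n(t)=\max_s\|K^t(s,\cdot)-\pi\|+o(1)$.
\end{proposition}

\begin{proof}
The second claim follows from the first, because $\cL_\sigma(X_t\circ\Pi)$ and $\mu$ are both uniform on each level set of $S$. Since $ar\le2$, the first claim is trivial for $t<t_0+2r$. Spend the first $r$ steps on Lemma \ref{lem:smooth}(iii). It then suffices to prove the bound $Ce^{-cau}$ at time $t_0+u+r$, for $u\ge0$, when $A:=\{v:\sigma(v)=1\}$ and its complement both have at least $cn$ vertices. Both laws are invariant under the permutations which preserve $A$, so we only need to compare the laws of $U$.

\emph{Step 1.} Let $f=\one_A-|A|/n$ and $\Gamma(\sigma')=\frac1n\sum_vf(v)\sigma'(v)$. Consider one step from any configuration $\sigma'$, with the notation of Lemma \ref{lem:step} and its proof. The increment of $n\Gamma$ is
\[
-\sum_jf(v_j)\sigma'(v_j)+\sum_jf(v_j)h(x_{j-1})+\sum_jf(v_j)\varepsilon_j
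+\sum_jf(v_j)\big[h(M_{j-1}-\eta_j/n)-h(x_{j-1})\big].
\]
The first term has mean $-k\Gamma(\sigma')$. The second has mean zero because $\sum_vf(v)=0$, and the third has mean zero as well. All three have variance $O(k)$, by \eqref{eq:sampvar} and the orthogonality of martingale differences. The fourth has $L^1$ norm $O(k/\sqrt n)$ by \eqref{eq:e}.

So $\Gamma(X_{t+1})-(1-a)\Gamma(X_t)$ is a martingale difference of variance $O(a/n)$ plus a term of $L^1$ norm $O(a/\sqrt n)$. Summing geometric series gives $\E|\Gamma(X_t)|\le(1-a)^t+Cn^{-1/2}$. Also $\E|\Gamma(X_t\circ\Pi)|\le Cn^{-1/2}$, by \eqref{eq:sampvar} for a sample of size $n$. For two configurations with equal magnetization, the difference of $U_1$ is $n/2$ times the difference of $\Gamma$. Hence
\begin{equation}\label{eq:imbalance}
\E\big|U_1(X_{t_0})-U_1(X_{t_0}\circ\Pi)\big|\le C\sqrt n .
\end{equation}

\emph{Step 2.} Suppose $\sigma''=\sigma'\circ(v\,w)$ for a transposition $(v\,w)$. Run a chain $X'$ from $\sigma'$, and put $X''_t=X'_t\circ(v\,w)$ until the first time that $X'_t(v)=X'_t(w)$. At that time the chains agree, and from then on they move together. In each step, at least one of $v,w$ is updated with probability at least $a$. The last such update of the step makes the two spins equal with probability at least $c$. So after $u$ steps the chains differ with probability at most $e^{-cau}$, and then only at $v$ and $w$. Lemma \ref{lem:smooth}(ii), applied to $A$ or to its complement, gives
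\begin{equation}\label{eq:transp}
\|\cL_{\sigma'}(U(X_{u+r}))-\cL_{\sigma''}(U(X_{u+r}))\|\le Ce^{-cau}n^{-1/2}.
\end{equation}

Now suppose two configurations have equal magnetization and their values of $U_1$ differ by $j$. Then $j$ transpositions take the first to a configuration with the same $U$ as the second. So \eqref{eq:transp} holds for this pair with an extra factor $j$. Apply this to $X_{t_0}$ and $X_{t_0}\circ\Pi$, and average using \eqref{eq:imbalance}. This gives the bound $Ce^{-cau}$, since the dynamics started from $X_{t_0}\circ\Pi$ has law $\cL_\sigma(X_{t_0+u+r}\circ\Pi)$ after $u+r$ steps.
\end{proof}

\section{Main results: high temperature regime}

We first describe how the magnetization approaches a stable fixed point. Section 5 needs the same description, so until the end of Proposition \ref{prop:gauss} we allow two settings.
\begin{itemize}
\item If $\beta<1$, let $z=0$, $I_0=I=[-1,1]$ and $\pi^*=\pi$.
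\item If $\beta>1$, let $z=s^*$, $I_0=[\delta,1]$ and $I=[\delta/2,1]$, where $\delta\in(0,s^*)$ depends only on $\beta$. Let $\pi^*$ be the law of $|S|$ under $\mu$.
\end{itemize}
In both settings $b:=h'(z)\in(0,1)$. We put
\[
\lambda:=\lambda_b\in[c,1-ca],\qquad \kappa^2:=\frac{1-z^2}{1-b},\qquad t_*:=\frac{\log n}{2\log(1/\lambda)} .
\]

\begin{lemma}\label{lem:psi}
(i) The limit $\psi(s):=\lim_{t\to\infty}\lambda^{-t}(F^t(s)-z)$ exists on $I$. It satisfies
\[
\psi\circ F=\lambda\psi,\qquad \psi(z)=0,\qquad \psi'(z)=1,\qquad c\le\psi'\le C,\qquad |\psi''|\le C .
\]

(ii) $a(t_*-t_0)\to\infty$.
\end{lemma}

\begin{proof}
(i) On $I$ the continuous function $(h(s)-s)/(s-z)$ is at most $-c$. By Lemma \ref{lem:F}, $(F(s)-z)/(s-z)\in(0,1-ca]$. So $F(I)\subset I$ and $|F^j(s)-z|\le2e^{-caj}$. For $\psi_t=\lambda^{-t}(F^t-z)$ we have
\[
\log\psi_t'(s)=\sum_{j<t}\log\frac{F'(F^j(s))}{F'(z)} .
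\]
The $j$-th term is $O(ae^{-caj})$ by Lemma \ref{lem:F}(i), so the series converges uniformly and its partial sums are $O(1)$. In particular $(F^j)'\le C\lambda^j$. The derivative of the $j$-th term is therefore $O(a\lambda^j)$, which also has a bounded sum. So $\psi_t$ converges in $C^2(I)$, and the stated properties follow.

(ii) We have
\[
a(t_*-t_0)\ge\frac{\log n}2\Big[\frac a{\log(1/\lambda)}-\frac a{\log(1/(1-a))}\Big]-1,
\]
where the second fraction is $0$ at $a=1$. The bracket is continuous in $a\in(0,1]$, and it is positive because $\lambda>1-a$. It tends to $b/(1-b)>0$ as $a\to0$. So it is bounded below by a positive constant.
\end{proof}

For a law $\rho$ on $\{-1,-1+2/n,\dots,1\}$, let $\widehat\rho$ be the law obtained by spreading the mass of each point $s$ uniformly over the interval of length $2/\sqrt n$ centered at $\sqrt n(s-z)$. The map $\rho\mapsto\widehat\rho$ preserves total variation distances.

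\begin{proposition}\label{prop:gauss}
Fix $\gamma>0$. Uniformly over starting points $s\in I_0$ and integers $t$ with $|t-t_*|\le\gamma/a$,
\[
\big\|\widehat{K^t(s,\cdot)}-\cN\big(\sqrt n\,\lambda^t\psi(s),\kappa^2\big)\big\|\to0 .
\]
Moreover $\|\widehat{\pi^*}-\cN(0,\kappa^2)\|\to0$. Hence, with the same uniformity,
\begin{equation}\label{eq:magprofile}
\|K^t(s,\cdot)-\pi^*\|=2\Phi\Big(\frac{\sqrt n\,\lambda^t|\psi(s)|}{2\kappa}\Big)-1+o(1).
\end{equation}
\end{proposition}

\begin{proof}
For the first claim it suffices to consider arbitrary sequences $s=s(n)$ and $t=t(n)$ in the stated range. In Steps 1--3 constants may depend on $\gamma$. Note that $\lambda^t$ is of order $n^{-1/2}$, so $y_n:=\sqrt n\,\lambda^t\psi(s)$ is bounded.

\emph{Step 1: the chain stays in $I$.} Let $T$ be the exit time from $I$, which is infinite if $\beta<1$. If $\beta>1$, let $f(x)=(\max\{\delta-x,0\})^2$. On $I$ we have $F(x)\ge\min\{x,s^*\}$, and so $f\circ F\le f$. By \eqref{eq:taylor} and optional stopping,
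\[
\tfrac14\delta^2\,\PP(T\le t)\le\E f(S_{T\wedge t})\le Cat/n=O(n^{-1}\log n).
\]

\emph{Step 2: weak convergence.} If $\beta>1$, extend $\psi$ to $[-1,1]$ by its tangent line at $\delta/2$. By \eqref{eq:taylor} and Lemma \ref{lem:psi}, on the event $\{T>j\}$,
\begin{equation}\label{eq:linear}
\psi(S_j)=\lambda^j\psi(s)+G_j+\sum_{i=1}^j\lambda^{j-i}R_i^\psi,\qquad
G_j:=\sum_{i=1}^j\lambda^{j-i}\psi'(F(S_{i-1}))N_i .
\end{equation}
Here $\E G_j^2\le C/n$, and the sum of remainders has $L^1$ norm $O(1/n)$. Since $|S_j-z|\le C|\psi(S_j)|$,
\begin{equation}\label{eq:firstmoment}
\E|S_j-z|\le C(\lambda^j+n^{-1/2})\le C'\lambda^j,\qquad j\le t .
\end{equation}

The variable $\sqrt n\,G_t$ is a sum of $kt$ martingale differences, each bounded by $Cn^{-1/2}$. The sum of their conditional variances is
\[
\sum_{i=1}^t\lambda^{2(t-i)}\psi'(F(S_{i-1}))^2Q_i .
\]
We have $Q_i\le Ca$ and $|\psi'(F(x))^2-1|\le C|x-z|$, and also $(1-z^2)\theta_b(1+\lambda)=\kappa^2(1-\lambda^2)$. So by \eqref{eq:Q} and \eqref{eq:firstmoment}, the $L^1$ distance between this sum and $\kappa^2(1-\lambda^{2t})$ is at most
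\[
Ca\sum_{i=1}^t\lambda^{2(t-i)}\lambda^{i-1}\le C'\lambda^t\to0 .
\]
The martingale central limit theorem \cite[Corollary 3.1]{HH80} states that a martingale array whose increments tend to zero uniformly, and whose summed conditional variances tend to a constant $\kappa^2$ in probability, has limit law $\cN(0,\kappa^2)$. It applies to $\sqrt n\,G_t$. Since $\psi(x)=x-z+O((x-z)^2)$, it follows from \eqref{eq:linear} and \eqref{eq:firstmoment} that $\sqrt n(S_t-z)-y_n$ converges in law to $\cN(0,\kappa^2)$.

\emph{Step 3: total variation.} Let $g_n$ be the density of $\widehat{K^t(s,\cdot)}$, translated by $-y_n$. It is a step function, and by the first bound in \eqref{eq:smoothS} the absolute values of its jumps add up to at most $C$. Let $\varphi_\epsilon$ be the density of $\cN(0,\epsilon^2)$. Then $\int|g_n-g_n*\varphi_\epsilon|\le C\epsilon$. By Step 2, $g_n*\varphi_\epsilon$ converges pointwise to the density of $\cN(0,\kappa^2+\epsilon^2)$, and hence in $L^1$ by Scheff\'e's lemma. Letting $\epsilon\to0$ proves the first claim.

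\emph{Step 4: the stationary law.} Take $t=\lceil t_*+\gamma/a\rceil$. Then $|y_n|\le Ce^{-c\gamma}$ with $c,C$ independent of $\gamma$. Since $\pi^*(I_0)\to1$, averaging the first claim over $s$ gives
\[
\|\widehat{\pi^*K^t}-\cN(0,\kappa^2)\|\le Ce^{-c\gamma}+o(1).
\]
If $\beta<1$ then $\pi^*K^t=\pi^*$. If $\beta>1$, the image of $\pi^*K^t$ under $x\mapsto|x|$ is $\pi^*$, and $\pi^*K^t$ gives mass $o(1)$ to negative values by Step 1. In both cases $\|\pi^*K^t-\pi^*\|\to0$. Letting $\gamma\to\infty$ proves the second claim. Finally, \eqref{eq:magprofile} follows from $\|\cN(y,\kappa^2)-\cN(0,\kappa^2)\|=2\Phi(|y|/(2\kappa))-1$.
\end{proof}

For the rest of this section $\beta<1$. Then $\lambda=\lambda_\beta$, $\kappa^2=1/(1-\beta)$ and $t_*=t_n$. Lemma \ref{lem:psi} shows that $\Psi=\psi(1)$ exists and lies in $[c,C]$. Write
\[
p_n(t):=2\Phi\Big(\tfrac12\Psi\sqrt{(1-\beta)n}\,\lambda^t\Big)-1 .
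\]

\subsection{Mixing time upper bound for $\beta<1$}

\begin{theorem}\label{thm:highup}
For each fixed $\gamma$, $d_n(t)\le p_n(t)+o(1)$ uniformly over integers $t$ with $|t-t_n|\le\gamma/a$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:psi}(ii) and Proposition \ref{prop:reduce}, $d_n(t)=\max_s\|K^t(s,\cdot)-\pi\|+o(1)$. The function $\psi$ is odd and increasing, so $|\psi(s)|\le\Psi$. Now apply \eqref{eq:magprofile}.
\end{proof}

\subsection{Mixing time lower bound for $\beta<1$}

\begin{theorem}\label{thm:highlow}
For each fixed $\gamma$, $d_n(t)\ge p_n(t)-o(1)$ uniformly over integers $t$ with $|t-t_n|\le\gamma/a$.
\end{theorem}

\begin{proof}
Start from the all-plus configuration and project to the magnetization. This gives $d_n(t)\ge\|K^t(1,\cdot)-\pi\|$, which is $p_n(t)+o(1)$ by \eqref{eq:magprofile}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main1}]
Theorems \ref{thm:highup} and \ref{thm:highlow} give $d_n-p_n\to0$ uniformly on each window $|t-t_n|\le\gamma/a$. Since $\sqrt n\,\lambda^{t_n}=1$ and $\lambda^{1/a}\le e^{-c}$, we have $p_n(t_n+\gamma/a)\to0$ and $p_n(t_n-\gamma/a)\to1$ as $\gamma\to\infty$, uniformly in $n$. Both $d_n$ and $p_n$ are non-increasing with values in $[0,1]$. So the convergence is uniform over all $t$, and cutoff follows.
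\end{proof}

\begin{proof}[Proof of the Corollary]
Regard $g=\log(1/\lambda)$ as a function of $a\in[0,1]$. From \eqref{eq:lambda}, $d\lambda/da=\beta\lambda-1$. So $g(0)=0$, $g'(0)=1-\beta$ and $g''=(1-\beta\lambda)/\lambda^2\in[c,C]$. Hence
\[
c\le\frac1{(1-\beta)a}-\frac1{g(a)}\le C ,
\]
which is the first claim. The difference of the two locations is thus $O(n/k)$ exactly when $k=O(n/\log n)$, and it is $o(t_n)$ exactly when $k=o(n)$. By strict convexity $g(a)/a$ is strictly increasing, which gives the last claim.
\end{proof}

\section{Main results: critical temperature regime}

In this section $\beta=1$. Put $\Delta:=(e^a-1)/\sqrt n$ and $t(\tau):=\lfloor\tau/\Delta\rfloor$. We begin with the limiting profile and the weak limit of the chain.

\begin{lemma}\label{lem:D}
$D$ is a continuous, strictly decreasing bijection from $(0,\infty)$ to $(0,1)$.
\end{lemma}

\begin{proof}
The diffusion \eqref{eq:sde} does not explode. By the general theory of one-dimensional diffusions \cite[\S4.11]{IM65}, $P_\tau$ has a positive density which is jointly continuous for $\tau>0$, and $(P_\tau)$ is a strongly continuous self-adjoint semigroup on $L^2(\nu)$. By It\^o's formula and Jensen's inequality, $y(\tau)=\E_xZ_\tau^2$ satisfies $y'\le2-\frac23y^2$. Hence $\sup_x\E_xZ_\tau^2<\infty$ for each $\tau>0$, and the family $\{P_\tau(x,\cdot)\}_{x}$ is tight.

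By Scheff\'e's lemma, $(\tau,x)\mapsto P_\tau(x,\cdot)$ is continuous in total variation, and so uniformly continuous on compact sets. For $\tau$ near $\tau_0>0$ write $P_\tau=P_{\tau_0/2}P_{\tau-\tau_0/2}$. Tightness then shows that $\tau\mapsto P_\tau(x,\cdot)$ is continuous at $\tau_0$ uniformly in $x$. So $D$ is continuous.

Tightness and positivity of the density show that $P_u(x,\cdot)=P_{u/2}P_{u/2}(x,\cdot)$ dominates $c_u$ times Lebesgue measure on $[0,1]$, with $c_u>0$ independent of $x$. So $D(\tau+u)\le(1-c_u)D(\tau)$. Also $D(\tau)>0$, because $P_\tau$ is injective on $L^2(\nu)$ by the spectral theorem. Thus $D$ decreases strictly to $0$. Finally $D(0+)=1$, since $P_\tau(0,\cdot)$ converges weakly to a point mass as $\tau\to0$.
\end{proof}

\begin{lemma}\label{lem:diffusion}
(i) If $n^{1/4}S_0\to x$, then $n^{1/4}S_{t(\tau)}$ converges in law to $P_\tau(x,\cdot)$ for each $\tau>0$.

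(ii) For every $s$ and every $t\ge1$, $\E_sS_t^2\le C/(at)+Cn^{-1/2}$.
\end{lemma}

\begin{proof}
(i) Apply Lemmas \ref{lem:F} and \ref{lem:step} with $z=0$ and $b=1$, so that $\theta_1=e^a-1$ and $\lambda_1=1$. Let $s=xn^{-1/4}$ with $x$ in a compact set. Uniformly in $x$,
\[
n^{1/4}(F(s)-s)=\Delta\big(-\tfrac13x^3+o(1)\big),\qquad \sqrt n\,\E N^2=\Delta(2+o(1)),
\]
while $n^{1/4}\|R\|_4=o(\Delta)$ and $n\E N^4=O(\Delta^2)$. So the increment of $n^{1/4}S$ has mean $\Delta(-x^3/3+o(1))$, second moment $\Delta(2+o(1))$ and fourth moment $o(\Delta)$, where $\Delta\to0$. By \cite[Theorem 11.2.3]{SV79}, these locally uniform conditions imply weak convergence to the diffusion with these coefficients, provided its martingale problem is well posed. This is so for \eqref{eq:sde}, whose drift is locally Lipschitz and which does not explode.

(ii) By Lemma \ref{lem:F}, $0\le F(s)\le s-cas^3$ for $s\in[0,1]$. So $F(s)^2\le s^2-cas^4$ on $[-1,1]$. By \eqref{eq:taylor} and Jensen's inequality, $y_t=\E S_t^2$ satisfies
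\[
y_{t+1}\le y_t-cay_t^2+Ca/n .
\]
For a large constant $C_1$, whenever $y_t\ge C_1n^{-1/2}$ we get $y_{t+1}\le y_t-cay_t^2/2$, and hence $1/y_{t+1}\ge1/y_t+ca/2$. Once $y_t$ is below $C_1n^{-1/2}$, it never again exceeds $C_1n^{-1/2}+C/n$.
\end{proof}

\subsection{Mixing time upper bound for $\beta=1$}

The critical fluctuations have size $n^{-1/4}$, while \eqref{eq:smoothS} is useful only at distance $n^{-1/2}$. The next lemma connects the two scales. Chains with long steps may jump over each other, so we construct a coupling which preserves their order and still makes their difference fluctuate.

\begin{lemma}\label{lem:critcouple}
For each $\epsilon>0$ there is $C_\epsilon$ such that, for large $n$, all $s,s'$ and all integers $u\ge1$,
\[
\|K^{(u+1)r}(s,\cdot)-K^{(u+1)r}(s',\cdot)\|\le\epsilon+C_\epsilon\sqrt{n/u}\,|s-s'| .
\]
\end{lemma}

\begin{proof}
Consider the chain $(\sqrt n\,S_{ir})_{i\ge0}$, and call its transitions \emph{moves}. Since $0<F'\le1$, \eqref{eq:taylor} gives
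\[
\E_s(S_{t+1}-F^{t+1}(s))^2\le\E_s(S_t-F^t(s))^2+Ca/n .
\]
So the position after one move has variance at most $C$. By \eqref{eq:smoothS} its atoms have mass at most $Cn^{-1/2}$, so it lies in a given interval of length $l$ with probability at most $C(l+n^{-1/2})$.

Fix $\rho\in(0,1)$. Let $B,\widetilde B$ be independent outcomes of a move from the same point. By Chebyshev's inequality, half of the mass of $B$ is covered by $O(1/\rho)$ intervals of length $\rho/2$. By the Cauchy--Schwarz inequality and the bound on intervals, there are $p>0$ and $\rho'\in(0,\rho/2)$, depending only on $\rho$, such that for large $n$
\begin{equation}\label{eq:twocopies}
\PP(|B-\widetilde B|\le\rho/2)\ge4p,\qquad \PP(|B-\widetilde B|\le2\rho')\le p .
\end{equation}

We claim that moves from two points $x>x'$ with $w:=x-x'\ge\rho$ have a coupling $(A,B)$ with
\begin{equation}\label{eq:active}
A\ge B,\qquad \E[A-B]\le w,\qquad \PP(|A-B-w|\ge\rho')\ge p .
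\end{equation}
Proposition \ref{prop:monotone} gives a coupling $(A,B)$ with the first two properties. Suppose it lacks the third. Let $(\widetilde A,\widetilde B)$ be an independent copy. Put $B^*=\widetilde B$ on the event $\{A\ge\widetilde B,\ \widetilde A\ge B\}$, and $B^*=B$ otherwise. This event is unchanged when the two pairs are exchanged, so $B^*$ has the law of $B$. Thus $(A,B^*)$ is a coupling with the first two properties. By \eqref{eq:twocopies}, with probability at least $4p-p-2p=p$ we have
\[
2\rho'<|B-\widetilde B|\le\rho/2,\qquad |A-B-w|<\rho',\qquad |\widetilde A-\widetilde B-w|<\rho' .
\]
In that case $A-\widetilde B$ and $\widetilde A-B$ are at least $w-\rho'-\rho/2>0$. So $B^*=\widetilde B$ and $|A-B^*-w|\ge\rho'$. This proves the claim.

Let $s>s'$, and use \eqref{eq:active} at every move. Let $W_i$ be the difference of the two chains, so $W_0=\sqrt n(s-s')$. Put $H=\sqrt u$, and let $T$ be the first $i$ with $W_i\notin[\rho,H]$. Then $W_{i\wedge T}$ is a non-negative supermartingale. The function $\phi(w)=1-e^{-w/H}$ is increasing and concave, and $\phi''\le-e^{-2}H^{-2}$ on $(-\infty,2H]$. So for $w\le H$,
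\[
\phi(w')\le\phi(w)+\phi'(w)(w'-w)-\frac{(\rho')^2}{2e^2H^2}\one\{|w'-w|\ge\rho'\}.
\]
By \eqref{eq:active} and optional stopping, $\E T\le C_\rho H^2\phi(W_0)\le C_\rho HW_0$. Also $\PP(W_T>H)\le W_0/H$. Hence the difference falls below $\rho$ within $u$ moves, except with probability at most $(C_\rho+1)W_0/\sqrt u$. Once it has done so, \eqref{eq:smoothS} lets us make the chains meet in one more move, except with probability $C\rho$. Choose $\rho$ with $C\rho\le\epsilon$.
\end{proof}

\begin{theorem}\label{thm:critup}
For each $\tau>0$, $\limsup_nd_n(t(\tau))\le D(\tau)$.
\end{theorem}

\begin{proof}
Since $at_0\le1+\frac12\log n$, Proposition \ref{prop:reduce} reduces the claim to the magnetization chain. Fix $\tau'\in(0,\tau/2)$. We first show that whenever $n^{1/4}s_n\to x\in\mathbb R$,
\begin{equation}\label{eq:critlocal}
\limsup_n\|K^{t(\tau)-t(\tau')}(s_n,\cdot)-\pi\|\le D(\tau-2\tau').
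\end{equation}

Let $(Z,Z')$ be an optimal coupling of $P_{\tau-2\tau'}(x,\cdot)$ and $\nu$. These laws have continuous, strictly increasing distribution functions, so each of $Z,Z'$ determines a uniform variable. Applying quantile functions to these uniform variables, we obtain $Y_n$ with law $K^{t(\tau-2\tau')}(s_n,\cdot)$ and $Y_n'$ with law $\pi$. By Lemma \ref{lem:diffusion}(i) and the limit theorem for $\pi$, we have $n^{1/4}(Y_n,Y_n')\to(Z,Z')$ almost surely.

At least $t(\tau')$ steps remain, and $t(\tau')\ge(u+1)r$ for an integer $u\ge c\tau'\sqrt n$. By Lemma \ref{lem:critcouple}, the distance in \eqref{eq:critlocal} is at most
\[
\E\min\big\{1,\ \epsilon+C_{\epsilon,\tau'}\,n^{1/4}|Y_n-Y_n'|\big\}.
\]
The upper limit of this expression is at most $\PP(Z\ne Z')+\epsilon$. This proves \eqref{eq:critlocal}.

By compactness, \eqref{eq:critlocal} holds uniformly over $|s_n|\le Ln^{-1/4}$ for each fixed $L$. By Lemma \ref{lem:diffusion}(ii), $\PP_s(|S_{t(\tau')}|>Ln^{-1/4})\le C_{\tau'}/L^2$ for every $s$. The Markov property at time $t(\tau')$ therefore gives
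\[
\limsup_n\max_s\|K^{t(\tau)}(s,\cdot)-\pi\|\le D(\tau-2\tau')+C_{\tau'}/L^2 .
\]
Let $L\to\infty$ and then $\tau'\to0$, using Lemma \ref{lem:D}.
\end{proof}

\subsection{Mixing time lower bound for $\beta=1$}

\begin{theorem}\label{thm:critlow}
For each $\tau>0$, $\liminf_nd_n(t(\tau))\ge D(\tau)$.
\end{theorem}

\begin{proof}
Given $x$, choose $s_n$ with $n^{1/4}s_n\to x$. Total variation distance is lower semicontinuous under weak convergence, so Lemma \ref{lem:diffusion}(i) gives
\[
\liminf_nd_n(t(\tau))\ge\liminf_n\|K^{t(\tau)}(s_n,\cdot)-\pi\|\ge\|P_\tau(x,\cdot)-\nu\| .
\]
Take the supremum over $x$.
\end{proof}

Theorem \ref{thm:main2} follows from Theorems \ref{thm:critup} and \ref{thm:critlow} and Lemma \ref{lem:D}.

\section{Main results: low temperature regime}

In this section $\beta>1$, and $\lambda,\kappa,t_*,\psi,\pi^*$ are as at the start of Section 3. We also put
\[
\Lambda:=\lambda_\beta\ge1+(\beta-1)a,\qquad t_1:=\frac{\log n}{2\log\Lambda},
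\]
so that $t_n=t_1+t_*$. The two terms are the times needed to leave $0$ and to relax to $s^*$.

Let $\mathsf f(\sigma)=\sigma$ if $S(\sigma)\ge0$, and $\mathsf f(\sigma)=-\sigma$ otherwise. Denote the restricted dynamics by $(X_t^+)$. Its stationary law is the image $\mu^+$ of $\mu$ under $\mathsf f$. Indeed, if $S(\sigma')>0$, then $\PP_\sigma(X_1\in\{\sigma',-\sigma'\})$ is unchanged when $\sigma$ is replaced by $-\sigma$. So one restricted step from $\mu^+$ gives $\sigma'$ the mass $2\mu(\sigma')$. The remaining mass is uniform on $\{S=0\}$ by permutation symmetry. Let $d_n^+(t)$ be the worst-case distance of $X_t^+$ from $\mu^+$.

By spin-flip symmetry we can realize $X_t^+$ as $X_t$ multiplied by a sign, which changes whenever the restricted dynamics reverses all spins. Then $S(X_t^+)=|S_t|$, and $X_t^+=\mathsf f(X_t)$ unless $S_t=0$. The map $\mathsf f$ commutes with permutations, so Proposition \ref{prop:reduce} gives, with $s=S(\sigma)$,
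\begin{equation}\label{eq:fold}
0\le\|\cL_\sigma(X_t^+)-\mu^+\|-\|\cL_s(|S_t|)-\pi^*\|\le\PP_s(S_t=0)+Ce^{-ca(t-t_0)}+C/n .
\end{equation}

\subsection{Mixing time upper bound for $\beta>1$}

\begin{theorem}\label{thm:lowup}
$\lim_{\gamma\to\infty}\limsup_nd_n^+(t_n+\gamma/a)=0$.
\end{theorem}

We need the following estimate, which is proved in the Appendix. It also fixes the value of $\delta$.

\begin{lemma}\label{lem:escape}
There is $\delta\in(0,s^*)$, depending only on $\beta$, such that $T_\delta:=\min\{t:|S_t|\ge\delta\}$ satisfies
\[
\lim_{\gamma\to\infty}\limsup_{n\to\infty}\max_s\PP_s(T_\delta>t_1+\gamma/a)=0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lowup}]
Let $t'=\lceil t_1+\gamma/a\rceil$, $t''=\lceil t_*+\gamma/a\rceil$ and $t=t'+t''$. By \eqref{eq:magprofile} and symmetry,
\[
\|\cL_s(|S_{t''}|)-\pi^*\|\le Ce^{-c\gamma}+o(1)\qquad\text{uniformly over }|s|\ge\delta .
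\]
The same bound holds at all later times, because $\pi^*$ is stationary for $|S_t|$. The strong Markov property at $T_\delta$ gives, uniformly over all $s$,
\[
\|\cL_s(|S_t|)-\pi^*\|\le\PP_s(T_\delta>t')+Ce^{-c\gamma}+o(1).
\]
Since $\pi^*(\{0\})\to0$, the same bound holds for $\PP_s(S_t=0)$. Also $a(t-t_0)\to\infty$ by Lemma \ref{lem:psi}(ii), and $t\le t_n+(2\gamma+2)/a$. Now apply \eqref{eq:fold} and Lemma \ref{lem:escape}.
\end{proof}

\subsection{Mixing time lower bound for $\beta>1$}

\begin{theorem}\label{thm:lowlow}
$\lim_{\gamma\to\infty}\liminf_nd_n^+(t_n-\gamma/a)=1$.
\end{theorem}

\begin{proof}
Start from $S_0\in\{0,1/n\}$, according to the parity of $n$. Let $t'=\lfloor t_1-\gamma/a\rfloor$ and $t''=\lfloor t_*-\gamma/a\rfloor$. Since $|F(s)|\le\Lambda|s|$, \eqref{eq:taylor} gives $\E S_{t+1}^2\le\Lambda^2\E S_t^2+Ca/n$. So $\E S_t^2\le C\Lambda^{2t}/n$, and
\[
\PP(|S_{t'}|>\delta)\le Ce^{-c\gamma}.
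\]

Let $s_\delta\in[\delta,\delta+2/n]$ be a possible magnetization, and put $y=-\sqrt n\,\lambda^{t''}\psi(s_\delta)$. By Lemma \ref{lem:psi}, $y\ge ce^{c\gamma}$. Let $x=s^*-y/(2\sqrt n)$. For $|s|\le\delta$, symmetry and Propositions \ref{prop:monotone} and \ref{prop:gauss} give
\[
\PP_s(|S_{t''}|\ge x)\le2\,\PP_{s_\delta}(S_{t''}\ge x)=2\Phi\Big(-\frac y{2\kappa}\Big)+o(1).
\]
On the other hand, $\pi^*([x,1])=\Phi(y/(2\kappa))+o(1)$. Hence
\[
d_n^+(t'+t'')\ge1-3\Phi\Big(-\frac y{2\kappa}\Big)-Ce^{-c\gamma}-o(1).
\]
Since $t'+t''\ge t_n-(2\gamma+2)/a$, the claim follows.
\end{proof}

Theorems \ref{thm:lowup} and \ref{thm:lowlow} together prove Theorem \ref{thm:main3}.

\section{Appendix: proof of Lemma \ref{lem:escape}}

Fix a large $L$. Constants below do not depend on $L$, and $n$ is large in terms of $L$. The chain first reaches distance $L/\sqrt n$ from $0$ by its fluctuations, and is then carried away by the drift.

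\medskip
\noindent\textbf{Step 1: reaching $L/\sqrt n$.} Let $T=\min\{t:|S_t|\ge L/\sqrt n\}$, and assume $|S_0|<L/\sqrt n$. For $|s|<L/\sqrt n$ we have $|F(s)|\ge|s|$ by Lemma \ref{lem:F}(ii). Also $n\E N^2\ge(2-o(1))a$, by \eqref{eq:Q} with $z=0$. So Lemma \ref{lem:step} gives
\[
\E_sS_1^2=F(s)^2+2F(s)\E R+\E(N+R)^2\ge s^2+a/n .
\]
By optional stopping, $(a/n)\E[T\wedge t]\le\E S_{T\wedge t}^2$. To control the overshoot, note that
\[
|S_{T\wedge t}|\le\frac{\Lambda L}{\sqrt n}+\max_{j\le t}|S_j-F(S_{j-1})| .
\]
By Lemma \ref{lem:step}, the second moment of the maximum is at most
\[
\Big(\sum_{j\le t}\E|S_j-F(S_{j-1})|^4\Big)^{1/2}\le C\sqrt t\,a/n .
\]
Hence $\PP(T>t)\le CL^2/(at)+C/\sqrt t$. In particular,
\begin{equation}\label{eq:stage1}
\PP\big(T>\lceil L^3/a\rceil\big)\le C/L .
\end{equation}

\medskip
\noindent\textbf{Step 2: from $L/\sqrt n$ to $\delta$.} By Lemma \ref{lem:F}, $|F(s)-\Lambda s|\le C_1as^2$ for a constant $C_1$. Also $\Lambda^2-\Lambda\ge(\beta-1)a$. So we can choose $\delta\in(0,s^*)$, depending only on $\beta$, such that
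\[
F(s)^2-\Lambda s^2\ge\tfrac12(\beta-1)as^2\qquad\text{for }|s|\le\delta .
\]
Put $\chi(s)=s+2C_1s^2/(\beta-1)$. Then $\chi(F(s))\ge\Lambda\chi(s)$ for $|s|\le\delta$.

Suppose $S_0\ge L/\sqrt n$; the case $S_0\le-L/\sqrt n$ is symmetric. Let $t=\lceil t_1\rceil$. By \eqref{eq:taylor}, on the event $\{T_\delta>t\}$,
\[
\Lambda^{-t}\chi(S_t)\ge\chi(S_0)+G,\qquad G:=\sum_{j=1}^t\Lambda^{-j}\big(\chi'(F(S_{j-1}))N_j+R_j^\chi\big).
\]
The left side is at most $C/\sqrt n$, while $\chi(S_0)\ge L/\sqrt n$. So this event forces $|G|\ge(L-C)/\sqrt n$. Since $\sum_j\Lambda^{-j}\le C/a$, the martingale part of $G$ has variance $O(1/n)$ and the rest has $L^1$ norm $O(1/n)$. Thus $\E|G|\le C/\sqrt n$, and for large $L$ Markov's inequality gives
\begin{equation}\label{eq:stage2}
\PP\big(T_\delta>\lceil t_1\rceil\big)\le C/L .
\end{equation}

Combining \eqref{eq:stage1} and \eqref{eq:stage2} by the strong Markov property at $T$, we obtain
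\[
\max_s\PP_s\big(T_\delta>t_1+(L^3+2)/a\big)\le C/L
\]
for all large $n$. Letting $L\to\infty$ proves the lemma. \qed

\end{document}
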